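\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title{Event-triggered boundary stabilization of the wave equation\\ with an arbitrary dwell time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multidimensional wave equation whose Neumann boundary control is held constant between updates, assuming that a continuous boundary damping stabilizes it exponentially. For any prescribed dwell time, we construct an event-triggered state feedback with memory under which every finite-energy solution stays bounded by a fixed multiple of its initial size and tends to zero. For data with $s<1/2$ additional derivatives, the energy is $O(t^{-2s})$ up to a logarithmic factor. A second law, which stops after $N$ updates, leaves an energy $O(N^{-2s})$ for $s\le1$. We then prove lower bounds on smooth domains of dimension at least two whose controlled and uncontrolled boundaries are separated. No control with a dwell time can improve the exponent $2s$ for all such data, so exponential stabilization with a dwell time is impossible. The worst-case order $N^{-2s}$ is exact among controls of polynomially bounded amplitude and duration, even when no dwell time is imposed.
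\end{abstract}

\section{Introduction}

Under suitable geometric conditions, the Neumann feedback $\partial_\nu z=-\alpha\partial_tz$ makes the energy of the wave equation decay exponentially \cite{KZ,Kom,BLR}. A digital actuator, however, changes its value only at discrete instants. In event-triggered control these instants are selected by monitoring the state \cite{Tab}. One must at least exclude the \emph{Zeno phenomenon}, an accumulation of updates in finite time. A real device needs more, namely a \emph{dwell time}: a lower bound on the gap between updates that holds for all times and all initial data.

Event-triggered boundary controls exist for one-dimensional hyperbolic and parabolic equations \cite{EGMP,EKK}, and abstract systems are treated in \cite{WS}. For the wave equation with in-domain damping, and more generally for skew-adjoint systems with bounded control operators, exponential stability without Zeno behavior is proved in \cite{KBT,BE}. These proofs give no dwell time, see \cite[Remark 6]{BE}. The recent work \cite{BBELL} obtains one when the monitored dynamics are bounded, and notes in its Remark 1.8 that this leaves out the wave equation. For periodic sampling, the stabilizability conditions of \cite{Log} require a finite-dimensional unstable part, the polynomial decay of \cite{Wak} concerns generators without imaginary eigenvalues, and \cite{TTCN} addresses practical stability.

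Our starting point is the paper of Baudouin, Marx, Tarbouriech and Valein \cite{BMTV} on the multidimensional wave equation with boundary control. They sample the boundary velocity and add a positive constant to the triggering threshold in order to avoid Zeno behavior. As a result they state convergence to a neighborhood of the origin only, and no dwell time. They also discuss an exponentially decreasing threshold, which has since been used for beams \cite{Wang} and which bounds the gaps from below only on finite horizons. This leaves a basic question. Can a boundary actuator with a limited update rate bring the wave to rest, and how fast?

We show that it can, for any dwell time, whenever a continuous damping is exponentially stabilizing. For data with $s$ derivatives more than finite energy, we obtain the decay $t^{-2s}$, up to a logarithm, when $s<1/2$ (Theorem~\ref{T1}). If the number $N$ of updates is fixed in advance, we obtain a final energy $O(N^{-2s})$ when $s\le1$ (Theorem~\ref{T2}). On smooth domains of dimension $n\ge2$ with separated boundary parts, both exponents are optimal in the sense of Theorem~\ref{T3}. We know of no earlier result giving convergence to the origin with a dwell time for this system. In contrast with \cite{BMTV}, we design the held values together with the instants, and both are computed from the full state.

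The main observation is that an update moves the state by a harmonic function, whose energy at frequencies of order $M$ is $O(1/M)$. Observability supplies, in every time window of fixed length, an instant at which such a move is useful. It follows that about $M$ updates suffice to treat the frequencies below $M$. They are also necessary, because these frequencies carry about $M^n$ degrees of freedom and one update acts on about $M^{n-1}$ of them.

Several tools are borrowed. Enforcing a waiting time in a triggering rule is standard, see e.g.\ \cite{SF}. The passage from stability to observability follows \cite{Har1,AT}, and the addition of a zero frequency follows \cite{Har2}. Our updates are greedy steps in the spirit of \cite{Jon}. The proof of Theorem~\ref{T1} uses an exponential potential, as in balancing games \cite{Spe}, and a frequency envelope \cite{Tao}.

Section~\ref{S2} sets the problem and describes the triggering mechanism. Section~\ref{S3} contains the theorems and their proofs. Section~\ref{S4} writes out one of the laws and lists what remains open. A lemma on traces of eigenfunctions is proved in the appendix.

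\medskip
\noindent{\bf Notation:} Functions are real valued. The domain $\Omega\subset\mathbb R^n$ is bounded, connected and Lipschitz, and $\partial\Omega$ is the disjoint union of two sets $\Gamma_0,\Gamma_1$ of positive surface measure. We set $V=\{v\in H^1(\Omega):v|_{\Gamma_0}=0\}$, with norm $\|\nabla v\|_{L^2}$, and $\cH=V\times L^2(\Omega)$, $U=L^2(\Gamma_1)$. The operator $A$ is $-\Delta$ with Dirichlet condition on $\Gamma_0$ and Neumann condition on $\Gamma_1$. Its eigenvalues are $\omega_i^2$, with $0<\omega_1\le\omega_2\le\cdots$, and $(\varphi_i)$ is an orthonormal basis of $L^2(\Omega)$ of eigenfunctions. Constants $c,C>0$ may change from line to line. Unless otherwise stated, they do not depend on the initial data or on the dwell time.

\section{Problem Statement}\label{S2}

Consider the system
\begin{equation}\label{wave}
\left\{\begin{array}{ll}
\partial_t^2z-\Delta z=0&\hbox{in }\mathbb R_+\times\Omega,\\
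z=0&\hbox{on }\mathbb R_+\times\Gamma_0,\\
\partial_\nu z=u&\hbox{on }\mathbb R_+\times\Gamma_1,\\
(z,\partial_tz)(0)=X_0=(z_0,z_1)\in\cH.
\end{array}\right.
\end{equation}
Its state is $X=(z,\partial_tz)$ and its energy is $E(t)=\frac12\|X(t)\|_{\cH}^2$. A solution is a function $z\in C(\mathbb R_+;V)\cap C^1(\mathbb R_+;L^2(\Omega))$ with the given initial data such that, in the sense of distributions in time,
\begin{equation}\label{weak}
\frac{d^2}{dt^2}\int_\Omega z\psi+\int_\Omega\nabla z\cdot\nabla\psi=\int_{\Gamma_1}u\psi,\qquad\forall\psi\in V.
\end{equation}
A \emph{held control} satisfies $u(t)=u_k\in U$ on $[t_k,t_{k+1})$, where $0=t_0<t_1<\cdots$. The sequence either tends to infinity or is finite, in which case the last value is kept forever. We write $k(t)$ for the number of updates in $(0,t]$. The control has \emph{dwell time} $\tau>0$ if $t_{k+1}-t_k\ge\tau$ for all $k$.

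The positive results use one assumption.
\begin{itemize}
\item[(H)] There is $\alpha\in L^\infty(\Gamma_1)$, $\alpha\ge0$, such that the continuous feedback $u=-\alpha\partial_tz$ generates an exponentially stable semigroup on $\cH$.
\end{itemize}
It holds in the multiplier geometry considered in \cite{BMTV}, see \cite{KZ,Kom}.

\begin{problem}\label{P}
Given $\tau>0$, find an event-triggered held control and establish:
\begin{itemize}
\item[$(i)$] the well-posedness of the closed loop for all finite-energy data, with dwell time $\tau$;
\item[$(ii)$] the stability of the origin and the convergence of all solutions to it;
\item[$(iii)$] a decay rate, together with a limit on what any other held control can achieve.
\end{itemize}
\end{problem}

\begin{remark}
Weak solutions cannot be avoided. If $z$ is continuous in time with values in $H^2(\Omega)$, then $\partial_\nu z$ is continuous with values in $U$, so a held control is constant. The regularity stated in \cite[Theorem 2]{BMTV} therefore cannot persist across an update that changes the control. We do not use that theorem, and our laws involve no trace of the velocity.
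\end{remark}

For $g\in U$, define the harmonic lifting $\cL g\in V$ by $\int_\Omega\nabla\cL g\cdot\nabla\psi=\int_{\Gamma_1}g\psi$ for all $\psi\in V$. We include the held value in the state and set
$$
Y=(z-\cL u,\ \partial_tz,\ u)\in\cY:=\cH\times U .
$$
Then $\|Y(t)\|^2$ is equivalent to $E(t)+\|u(t)\|_U^2$. The initial value $u_0$ is arbitrary, and one may take $u_0=0$. Let $S_0(t)=e^{t\cA}$ be the unitary group of \eqref{wave} with $u=0$, and let $S(t)=S_0(t)\oplus I_U$. By \eqref{weak}, $z-\cL u$ solves the free equation between updates. So \eqref{wave} with a held control is equivalent to
\begin{equation}\label{imp}
Y(t)=S(t-t_k)Y(t_k)\ \hbox{ on }[t_k,t_{k+1}),\qquad Y(t_{k+1})=Y(t_{k+1}^-)+J(u_{k+1}-u_k),
\end{equation}
where the bounded operator $J:U\to\cY$ and its adjoint are
$$
Jg=(-\cL g,0,g),\qquad J^*(w,v,u)=u-w|_{\Gamma_1}.
$$

Frequencies are measured by $\Lambda=\mathrm{diag}(A^{1/2},A^{1/2},I_U)$. This operator is self-adjoint on $\cY$, commutes with $S(t)$ and is bounded below by $\min(1,\omega_1)$. We set
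$$
\|Y\|_s=\|\Lambda^sY\|,\qquad \Pi_1=\mathbf 1_{(0,2]}(\Lambda),\qquad \Pi_j=\mathbf 1_{(2^{j-1},2^j]}(\Lambda)\quad(j\ge2),
$$
and use the same notation on $\cH$. Thus $\|X_0\|_s$ is the norm of $D(A^{(1+s)/2})\times D(A^{s/2})$. The data of \cite{BMTV}, namely $(z_0,z_1)\in(H^2(\Omega)\cap V)\times V$, correspond to $s=1$. Indeed, with $u_0=\partial_\nu z_0$, the initial state $Y_0=Y(0)$ satisfies
\begin{equation}\label{H2}
\|Y_0\|_1^2=\|\Delta z_0\|_{L^2}^2+\|\nabla z_1\|_{L^2}^2+\|\partial_\nu z_0\|_U^2 .
\end{equation}

Both of our laws have the following form. At time $t_k$ one selects a filter $P_k$, which is a bounded function of $\Lambda$, and monitors the boundary signal $r_k(t)=J^*P_kS(t-t_k)Y(t_k)$. The next update is
\begin{equation}\label{law}
\begin{aligned}
t_{k+1}&=\min\big\{t\ge t_k+\tau:\ \|r_k(t)\|_U\ge\gamma\|P_kY(t_k)\|_{-1}\big\},\\
u_{k+1}&=u_k-\theta_k\,r_k(t_{k+1}),
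\end{aligned}
\end{equation}
with a gain $\theta_k\ge0$. The threshold $\gamma>0$ and a time $T_0>0$ are fixed in Lemma~\ref{obs} below. They depend only on the domain, the partition of its boundary and $\alpha$.

\section{Main Results}\label{S3}

We state the stability theorems first. We then treat item $(i)$ of Problem~\ref{P}, prove the stability theorems, and finish with the lower bounds.

\subsection{Stability and convergence theorems}

\begin{theorem}\label{T1}
Assume {\rm(H)} and let $\tau>0$. Use the law \eqref{law} with the filters and gains \eqref{tuning}, which are computed from $Y_0$, the index $k$ and the current state. For every $Y_0\in\cY$ the closed loop has a unique global solution, $\tau\le t_{k+1}-t_k\le\tau+T_0$ for all $k$, and
$$
\sup_{t\ge0}\|Y(t)\|\le C\|Y_0\|,\qquad\lim_{t\to\infty}\|Y(t)\|=0 .
$$
Moreover, with $\vartheta=2+t/(\tau+T_0)$, the same law gives, for all $t\ge0$,
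\begin{align}
E(t)+\|u(t)\|_U^2&\le C_s\Big(\frac{\log^4\vartheta}{\vartheta}\Big)^{2s}\|Y_0\|_s^2,\qquad 0\le s<\tfrac12,\label{rate}\\
E(t)+\|u(t)\|_U^2&\le C\,\frac{\log^6\vartheta}{\vartheta}\,\|Y_0\|_{1/2}^2.\label{rate2}
\end{align}
\end{theorem}

If the number of updates is prescribed, the logarithms disappear and the range of $s$ extends to the data \eqref{H2}. For $M>0$ let
$$
F_M=\Lambda^2(\Lambda^2+M^2)^{-1},
$$
and let $K$ be the constant of Lemma~\ref{jump} below.

\begin{theorem}\label{T2}
Assume {\rm(H)}, and let $\tau>0$ and $N\ge1$. Set $\eta=\gamma^2/(3K)$ and $M_k=\eta(N+1-k)$. Perform $N$ updates according to \eqref{law}, with
$$
P_k=F_{M_{k+1}},\qquad\theta_k=M_{k+1}/K,\qquad 0\le k<N,
$$
and then hold the control. Then $\tau\le t_{k+1}-t_k\le\tau+T_0$ for $k<N$ and, for every $s\in[0,1]$,
\begin{equation}\label{final}
E(t)+\|u(t)\|_U^2\le CN^{-2s}\|Y_0\|_s^2,\qquad\forall t\ge t_N.
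\end{equation}
At all times, $\|Y(t)\|\le CN^{1-s}\|Y_0\|_s$.
\end{theorem}

\subsection{Well-posedness of the closed-loop systems}

We need an observability inequality for the extended state.

\begin{lemma}\label{obs}
Under {\rm(H)} there are $T_0,\gamma>0$ such that
$$
\frac1{T_0}\int_0^{T_0}\|J^*S(t)Z\|_U^2\,dt\ge\gamma^2\|Z\|_{-1}^2,\qquad\forall Z\in\cY.
$$
\end{lemma}

\begin{proof}
$\bullet$ \emph{First Step: the free wave.} Choose $T$ such that the damped semigroup has norm at most $1/2$ at time $T$. Let $X^f=(f,\partial_tf)$ be a free solution with $X^f(0)\in D(\cA)$, and let $X^d=(y,\partial_ty)$ be a strong solution of the damped equation. Then
$$
\frac d{dt}\langle X^f,X^d\rangle_{\cH}=-\int_{\Gamma_1}\alpha\,\partial_tf\,\partial_ty,\qquad
\int_0^T\!\!\int_{\Gamma_1}\alpha|\partial_ty|^2\le\frac12\|X^d(0)\|^2 .
$$
Integrating the first identity gives
$$
|\langle X^f(0),X^d(0)\rangle|\le\Big(\frac12\|X^f(0)\|+C\|\partial_tf\|_{L^2(0,T;U)}\Big)\|X^d(0)\|.
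$$
The admissible data $X^d(0)$ are dense in $\cH$, so $\|X^f(0)\|\le C\|\partial_tf\|_{L^2(0,T;U)}$. Given $W\in\cH$, take $X^f(0)=\cA^{-1}W$. If $w(t)$ is the first component of $S_0(t)W$, we obtain
\begin{equation}\label{obs0}
\|W\|_{-1}=\|\cA^{-1}W\|\le C\|w\|_{L^2(0,T;U)}.
\end{equation}

\noindent$\bullet$ \emph{Second Step: the held value.} Let $Z=(W,g)$ and $r(t)=J^*S(t)Z=g-w(t)|_{\Gamma_1}$. For $0<h<1$, the trace of $w(t+h)-w(t)$ is $r(t)-r(t+h)$. Hence \eqref{obs0} gives
$$
\|(S_0(h)-I)W\|_{-1}^2\le C\|r\|^2_{L^2(0,T+1;U)}.
$$
Integrate in $h$. The number $\int_0^1|e^{i\omega h}-1|^2dh=2(1-\frac{\sin\omega}\omega)$ has a positive lower bound on $[\omega_1,\infty)$, so $\|W\|_{-1}\le C\|r\|_{L^2(0,T+1;U)}$. Finally,
$$
g=\int_0^1r\,dt+\Big(\int_0^1w\,dt\Big)\Big|_{\Gamma_1},\qquad
\Big\|\int_0^1w\,dt\Big\|_V\le\|(S_0(1)-I)\cA^{-1}W\|\le2\|W\|_{-1}.
$$
So $\|g\|_U$ obeys the same bound, and the lemma holds with $T_0=T+1$.
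\end{proof}

\begin{proposition}\label{WP}
Assume {\rm(H)}. For any bounded functions $P_k$ of $\Lambda$ and any gains $\theta_k$, the law \eqref{law} defines a unique global solution, and $\tau\le t_{k+1}-t_k\le\tau+T_0$.
\end{proposition}

\begin{proof}
Suppose $Y(t_k)$ is constructed. The signal $r_k$ is continuous with values in $U$. Lemma~\ref{obs}, applied to $Z=S(\tau)P_kY(t_k)$, shows that the closed set in \eqref{law} meets $[t_k+\tau,t_k+\tau+T_0]$. This defines $t_{k+1}$, and \eqref{imp} defines $Y(t_{k+1})$. Since $t_k\ge k\tau$, the induction covers $\mathbb R_+$.
\end{proof}

\begin{remark}
If $\tau\ge T_0$, Lemma~\ref{obs} shows that $Y(t_k)$ is determined by $u_k$ and by $z|_{\Gamma_1}$ on $[t_k,t_k+\tau]$, before any decision has to be made. An exact measurement of the boundary displacement then suffices, in principle, to run both laws. We make no claim about measurement noise.
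\end{remark}

\subsection{Closed-loop Stability}

The next lemma measures the effect of one update at each frequency.

\begin{lemma}\label{jump}
There is $K>0$ such that, for all $g\in U$, $M>0$ and $j\ge1$,
$$
\langle F_MJg,Jg\rangle\le\frac KM\|g\|_U^2,\qquad\|\Pi_jJg\|\le C2^{-j/2}\|g\|_U.
$$
\end{lemma}

\begin{proof}
Let $g_i=\int_{\Gamma_1}g\varphi_i$, so that $\cL g=\sum_i\omega_i^{-2}g_i\varphi_i$. Then
$$
\langle F_MJg,Jg\rangle=\Sigma+\frac{\|g\|_U^2}{1+M^2},\qquad\Sigma=\sum_i\frac{g_i^2}{\omega_i^2+M^2}.
$$
The function $\psi=\sum_ig_i(\omega_i^2+M^2)^{-1}\varphi_i\in V$ satisfies $\Sigma=\|\nabla\psi\|_{L^2}^2+M^2\|\psi\|_{L^2}^2=\int_{\Gamma_1}g\psi$. The trace inequality \cite[Theorem 1.5.1.10]{Gri} and Poincar\'e's inequality give
$$
\|\psi\|_U^2\le C_{\rm tr}\|\psi\|_{L^2}\|\nabla\psi\|_{L^2}\le\frac{C_{\rm tr}}{2M}\Sigma .
$$
Hence $\Sigma\le C_{\rm tr}\|g\|_U^2/(2M)$, and we can take $K=(C_{\rm tr}+1)/2$. For $j\ge2$, the second estimate follows because $F_{2^{j-1}}\ge\frac12\Pi_j$. For $j=1$ it follows from the boundedness of $J$.
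\end{proof}

We begin with the shorter proof. Its Lyapunov functional initially gives little weight to frequencies well below $N$, and each update allows this cutoff to be lowered by the fixed amount $\eta$.

\begin{proof}[Proof of Theorem~\ref{T2}]
The functional $\mathcal V_M(Y)=\langle F_MY,Y\rangle$ is constant between updates. Fix $k<N$ and write $M=M_{k+1}\ge\eta$, $Y=Y(t_{k+1}^-)$, $r=J^*F_MY$ and $g=-Mr/K$. By Lemma~\ref{jump} and the triggering condition,
$$
\mathcal V_M(Y+Jg)\le\mathcal V_M(Y)+2\langle r,g\rangle+\frac KM\|g\|_U^2
=\mathcal V_M(Y)-\frac MK\|r\|_U^2\le\mathcal V_M(Y)-3\eta M\|F_MY\|_{-1}^2 .
$$
On the other hand, since $2\eta M+\eta^2\le3\eta M$, we have for every $\lambda>0$
$$
\frac{\lambda^2}{\lambda^2+M^2}-\frac{\lambda^2}{\lambda^2+(M+\eta)^2}\le3\eta M\frac{\lambda^2}{(\lambda^2+M^2)^2}.
$$
This means $\mathcal V_M(Y)\le\mathcal V_{M+\eta}(Y)+3\eta M\|F_MY\|_{-1}^2$. Combining the two estimates yields
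$$
\mathcal V_{M_{k+1}}(Y(t_{k+1}))\le\mathcal V_{M_k}(Y(t_k)).
$$
Now $\lambda^2/(\lambda^2+M^2)\le(\lambda/M)^{2s}$ for $s\in[0,1]$, and $\Lambda$ is bounded below. Therefore, for $0\le k\le N$,
$$
\|Y(t_k)\|^2\le C(1+M_k^2)\,\mathcal V_{M_k}(Y(t_k))\le C(1+M_k^2)M_0^{-2s}\|Y_0\|_s^2 .
$$
Both estimates follow, since $M_N=\eta$, $M_k\le M_0=\eta(N+1)$, and $\|Y\|$ is constant between updates. The bounds on $t_{k+1}-t_k$ are those of Proposition~\ref{WP}.
\end{proof}

Repeating this law with increasing $N$ would not prove Theorem~\ref{T1}, because for rough data the bound on the transient grows with $N$. We instead keep each dyadic block below its own moving barrier.

\begin{proof}[Proof of Theorem~\ref{T1}]
If $Y_0=0$ we take $P_k=0$ and $\theta_k=0$. Assume $Y_0\neq0$.

\medskip\noindent$\bullet$ \emph{First Step: the law.} Let $a_i=\|\Pi_iY_0\|$ and
$$
b_j=2\max_{i\ge1}\ \frac ji\,2^{-|j-i|/2}a_i>0 .
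$$
Then $b_j\ge2a_j$, and consecutive terms of the sequence $(b_j/j)$ have a ratio in $[2^{-1/2},2^{1/2}]$. In particular,
\begin{equation}\label{mono}
j\mapsto2^{j/2}b_j/j\quad\hbox{is nondecreasing.}
\end{equation}
We also have
\begin{equation}\label{env}
\sum_j4^{sj}b_j^2\le C_s\|Y_0\|_s^2\quad(0\le s<\tfrac12),\qquad b_j\le Cj2^{-j/2}\|Y_0\|_{1/2}.
\end{equation}
The first bound follows from $j/i\le1+|j-i|$ and Young's convolution inequality. The second follows from $a_i\le C2^{-i/2}\|Y_0\|_{1/2}$.

Let $q\ge2$ be a large integer, to be fixed in the third step. Until then, constants do not depend on $q$. We group the updates into successive stages $\ell=1,2,\dots$ Stage $\ell$ contains $N_\ell$ updates of size $\delta_\ell$ and uses weights $p_j$, where
$$
N_\ell=q^5\ell^42^\ell,\qquad\delta_\ell=\frac{b_\ell}{q^4\ell^4},\qquad p_j=q\max(j,\ell).
$$
Set $\beta_j^{(\ell)}=b_\ell/\ell$ for $j<\ell$, and $\beta_j^{(\ell)}=b_j$ for $j\ge\ell$. During stage $\ell$, the barrier $\beta_j$ moves from $\beta_j^{(\ell)}$ to $\beta_j^{(\ell+1)}$ in $N_\ell$ equal steps, one at each update. Write $\beta_j'$ for its next value. Throughout the stage, $\beta_j=\beta_j'=b_j$ for $j>\ell$, and
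\begin{equation}\label{bar}
\beta_j\ge\frac{b_\ell}{2\ell},\quad|\beta_j'-\beta_j|\le\frac{b_\ell}{N_\ell}\quad(j\le\ell),\qquad\qquad
\sum_{j\ge1}\beta_j^2\le5\sum_{j\ge\ell}b_j^2 .
\end{equation}
Our Lyapunov functional is
$$
\Phi=\sum_{j\ge1}\phi_j,\qquad\phi_j=\exp\Big(p_j\Big(\frac{\|\Pi_jY\|^2}{\beta_j^2}-1\Big)\Big).
$$
It is constant between updates, and $\Phi\le1$ implies $\|\Pi_jY\|\le\beta_j$ for every $j$. If update $k+1$ belongs to stage $\ell$, we use the values in force on $[t_k,t_{k+1})$ to define
\begin{equation}\label{tuning}
P_k=\sum_{j\ge1}\frac{p_j\phi_j}{\beta_j^2}\,\Pi_j,\qquad\theta_k=\frac{\delta_\ell}{\|r_k(t_{k+1})\|_U},
\end{equation}
with $\theta_k=0$ if the denominator vanishes.

The operator $P_k$ is bounded. Indeed, only finitely many jumps have occurred, so Lemma~\ref{jump} gives $\|\Pi_jY(t_k)\|\le b_j/2+O(2^{-j/2})$ as $j\to\infty$. By \eqref{mono}, $2^{j/2}b_j\to\infty$. Thus, for large $j$, we have $\phi_j\le e^{-qj/2}\le e^{-j}$ and $\beta_j^{-2}\le2^j$. Proposition~\ref{WP} therefore applies.

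\medskip\noindent$\bullet$ \emph{Second Step: one update.} Consider an update of stage $\ell$, and suppose that $\Phi\le1$ before it. Write $Y=Y(t_{k+1}^-)$, $P=P_k$, $\delta=\delta_\ell$ and $g=u_{k+1}-u_k$. Define
$$
d_j=\frac{\|\Pi_jJg\|}{\beta_j},\qquad m_j=\Big|\frac{\beta_j^2}{(\beta_j')^2}-1\Big|,\qquad\rho_j=p_j^2d_j^2+p_jm_j .
$$
By Lemma~\ref{jump}, $d_j\le C\delta2^{-j/2}/\beta_j$. For $j\le\ell$, \eqref{bar} gives $m_j\le Cb_\ell/(N_\ell\beta_j)$ and $p_j\delta/\beta_j\le2q^{-3}\ell^{-2}$. Since $N_\ell\delta=q2^\ell b_\ell$, we obtain
\begin{equation}\label{low}
\rho_j\le\frac{p_j\delta}{2^j\beta_j}\,\sigma_j\le\sigma_j\quad(j\le\ell),\qquad
\sigma_j:=C\Big(\frac1{q^3\ell^2}+\frac{2^{j-\ell}}q\Big),\qquad\sum_{j\le\ell}\sigma_j\le\frac Cq .
\end{equation}
For $j>\ell$ we have $m_j=0$, and \eqref{mono} gives
\begin{equation}\label{high}
\rho_j\le Cq^2\delta^2\frac{j^2}{2^jb_j^2}\le Cq^2\delta^2\frac{\ell^2}{2^\ell b_\ell^2}=\frac C{q\ell^2N_\ell}.
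\end{equation}
For $q$ large, all the $\rho_j$ are at most $1/36$. In particular $\|\Pi_j(Y+Jg)\|^2/\beta_j^2\le(1+d_j)^2\le4$. Hence the jump and the motion of the barrier together increase the exponent of $\phi_j$ by at most
$$
\zeta_j=\frac{2p_j}{\beta_j^2}\langle\Pi_jY,Jg\rangle+p_jd_j^2+4p_jm_j,\qquad
|\zeta_j|\le2\sqrt{\rho_j}+4\rho_j\le6\sqrt{\rho_j}\le1 .
$$
Use $e^\zeta\le1+\zeta+\zeta^2$ for $|\zeta|\le1$, sum over $j$, and apply \eqref{law} and \eqref{tuning}. The new value $\Phi'$ satisfies
\begin{equation}\label{drift}
\Phi'-\Phi\le2\langle PY,Jg\rangle+40\sum_j\phi_j\rho_j\le-2\gamma\delta\|PY\|_{-1}+40\sum_j\phi_j\rho_j .
\end{equation}
We split the last term into three parts.
\begin{itemize}
\item[-] Suppose $j\le\ell$ and $\|\Pi_jY\|\ge\beta_j/2$. Then $\|PY\|_{-1}\ge2^{-j}p_j\phi_j/(2\beta_j)$, so \eqref{low} gives $\phi_j\rho_j\le2\delta\sigma_j\|PY\|_{-1}$. These indices contribute at most $Cq^{-1}\delta\|PY\|_{-1}$. For $q$ large, the negative term in \eqref{drift} absorbs this.
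\item[-] Suppose $j\le\ell$ and $\|\Pi_jY\|<\beta_j/2$. Then $\phi_j\le e^{-3q\ell/4}$. By \eqref{low}, these indices contribute at most $e^{-3q\ell/4}$ for $q$ large.
\item[-] The indices $j>\ell$ contribute at most $C/(q\ell^2N_\ell)$, by \eqref{high} and $\Phi\le1$.
\end{itemize}
Consequently,
\begin{equation}\label{step}
\Phi'\le\Phi+e^{-3q\ell/4}+\frac C{q\ell^2N_\ell}.
\end{equation}

\noindent$\bullet$ \emph{Third Step: the barriers are never crossed.} Initially $\beta_j=b_j\ge2a_j$ and $p_j=qj$, so $\Phi\le\sum_je^{-3qj/4}$. Fix $q$ large enough for the second step and such that
$$
\sum_{j\ge1}e^{-3qj/4}+\sum_{\ell\ge1}\Big(q^5\ell^42^\ell e^{-3q\ell/4}+\frac C{q\ell^2}\Big)\le1 .
$$
This choice is independent of $Y_0$ and $\tau$. The weights $p_j$ do not decrease when a new stage begins. If $\Phi\le1$ all exponents are nonpositive, so this change cannot increase $\Phi$. Induction on the updates, using \eqref{step}, now gives $\Phi\le1$ at all times. By \eqref{bar},
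\begin{equation}\label{tail}
\|Y(t)\|^2\le5\sum_{j\ge\ell}b_j^2\qquad\hbox{during stage }\ell.
\end{equation}
Every stage has finite duration. Together with \eqref{env} for $s=0$, this proves stability and convergence.

By \eqref{env}, the right-hand side of \eqref{tail} is at most $C_s4^{-s\ell}\|Y_0\|_s^2$ for $s<1/2$, and at most $C\ell^22^{-\ell}\|Y_0\|_{1/2}^2$. During stage $\ell$ we have $t\le(\tau+T_0)(N_1+\dots+N_\ell)$, so $\vartheta\le C\ell^42^\ell$. If $2^\ell\le\vartheta^2$, then $\ell\le C\log\vartheta$ and
$$
2^{-\ell}\le C\frac{\log^4\vartheta}\vartheta,\qquad\ell^22^{-\ell}\le C\frac{\log^6\vartheta}\vartheta .
$$
If $2^\ell>\vartheta^2$, both bounds follow from $\ell^22^{-\ell}\le C2^{-\ell/2}\le C/\vartheta$. This proves \eqref{rate} and \eqref{rate2}.
\end{proof}

\subsection{Optimality of the decay rates}

The following bounds hold however the instants and the values are chosen, even with full knowledge of the initial data. Assumption (H) is not needed.

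\begin{theorem}\label{T3}
Assume that $n\ge2$, that $\partial\Omega$ is $C^\infty$, and that $\Gamma_1$ is a union of connected components of $\partial\Omega$.
\begin{itemize}
\item[$(a)$] Let $\mu>0$. For every large enough $N$ there is $X_0$, with $\|X_0\|=1$ and frequencies at most $CN$, with the following property. If $t\le N^\mu$, and a held control satisfies $k(t)\le N$ and $\|u\|_U\le N^\mu$ on $[0,t]$, then
$$
E(t)\ge\frac1{16}E(0)\ge c_sN^{-2s}\|X_0\|_s^2,\qquad\forall s\ge0 .
$$
\item[$(b)$] For every $s\ge0$ there is $X_0$ with $\|X_0\|_s<\infty$ such that every held control that is bounded in $U$ gives, for all large $t$,
\begin{equation}\label{lb}
E(t)\ge\frac{c_s}{(k(t)+t)^{2s}\log^2(k(t)+t)}.
\end{equation}
For the same $X_0$, every held control with a dwell time, bounded or not, gives
$$
\limsup_{t\to\infty}\ t^{2s}(\log t)^2E(t)>0 .
$$
\end{itemize}
\end{theorem}

For $u_0=0$, $\|X_0\|=1$ and $N$ large, the controls of Theorem~\ref{T2} meet the restrictions of $(a)$ with $t=t_N$ and $\mu=2$. So the order in \eqref{final} is exact for every $s\in[0,1]$. By $(b)$, the exponents in \eqref{rate} and \eqref{rate2} cannot be improved on their respective classes of data. Moreover, for the data in $(b)$, exponential decay with a bounded control requires exponentially many updates.

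\begin{proof}
Let $\lambda=2^j$ with $j$ large, and let $Bg=(\cL g,0)\in\cH$. The symbol $O(\lambda^{-\infty})$ denotes a quantity that is $O(\lambda^{-m})$ for every $m$, uniformly in the data and the control.

\medskip\noindent$\bullet$ \emph{First Step: one update acts on few directions.} By Weyl's law, $D:=\dim\Pi_j\cH$ is of order $\lambda^n$. Let $Q_\lambda$ be the projector of Lemma~\ref{trace} in the appendix. By Weyl's law on $\Gamma_1$, its rank is at most $C\lambda^{n-1}$. Every $f\in H^{1/2}(\Gamma_1)$ has a bounded extension to $V$, so $|\langle g,f\rangle_U|\le C\|Bg\|\,\|f\|_{H^{1/2}}$. Lemma~\ref{trace} then gives
\begin{equation}\label{rank}
\|\Pi_jB(I-Q_\lambda)g\|^2=\sum_{\lambda/2<\omega_i\le\lambda}\omega_i^{-2}\langle g,(I-Q_\lambda)\varphi_i\rangle_U^2=O(\lambda^{-\infty})\|Bg\|^2 .
\end{equation}

\noindent$\bullet$ \emph{Second Step: the reachable set is close to a small family of subspaces.} Let $c_0\in(0,1)$ be small. Consider a held control and a time $t$ such that
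\begin{equation}\label{range}
k(t)+2\le c_0\lambda,\qquad t\le e^{\sqrt\lambda},
\end{equation}
and set $R(t)=\max_{[0,t]}\|Bu\|$. By \eqref{imp},
$$
S_0(-t)X(t)-X_0=-Bu_0-\sum_{k=1}^{k(t)}S_0(-t_k)B(u_k-u_{k-1})+S_0(-t)Bu(t).
$$
After adding zero terms, the right-hand side has the form $\sum_{k=1}^mS_0(-s_k)Bg_k$, with $m=\lfloor c_0\lambda\rfloor$, $s_k\in[0,t]$ and $\|Bg_k\|\le2R(t)$. Round $s_k$ down to a point $s_k'$ of the grid $e^{-\sqrt\lambda}\mathbb Z$. This changes $S_0(-s_k)\Pi_j$ by at most $\lambda e^{-\sqrt\lambda}$ in norm. By \eqref{rank}, the vector $\Pi_j(S_0(-t)X(t)-X_0)$ therefore lies within $O(\lambda^{-\infty})R(t)$ of the subspace
$$
\mathcal W=\sum_{k=1}^mS_0(-s_k')\Pi_jB(\operatorname{Ran}Q_\lambda)\subset\Pi_j\cH.
$$
Fix $c_0$ so that $\dim\mathcal W\le Cc_0\lambda^n\le D/4$. The number of possible subspaces is at most $(e^{2\sqrt\lambda}+1)^m\le e^{C\lambda^{3/2}}$.

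\medskip\noindent$\bullet$ \emph{Third Step: a vector far from all these subspaces.} Let $G$ be a standard Gaussian vector in $\Pi_j\cH$. Fix $\mathcal W$, of dimension $d\le D/4$, and let $G_1,G_2$ be the components of $G$ in $\mathcal W$ and in its orthogonal complement. By Markov's inequality,
$$
\mathbb P\big(\|G_2\|\le\tfrac12\|G\|\big)\le\mathbb E\,e^{(\|G_1\|^2-3\|G_2\|^2)/4}=2^{d/2}(5/2)^{-(D-d)/2}\le2^{-D/4}.
$$
Since $n\ge2$, we have $D\ge c\lambda^2$, and $e^{C\lambda^{3/2}}2^{-D/4}<1$ for all $j\ge j_0$, with $j_0$ large. So there is a unit vector $\xi_j\in\Pi_j\cH$ at distance at least $1/2$ from every $\mathcal W$. We conclude that, whenever $\Pi_jX_0=a\xi_j$ with $a>0$ and \eqref{range} holds,
\begin{equation}\label{key}
\|X(t)\|\ge\frac a2-O(\lambda^{-\infty})R(t).
\end{equation}

\noindent$\bullet$ \emph{Conclusion.} For $(a)$, take the least $j$ with $c_02^j\ge N+2$, and take $X_0=\xi_j$. For large $N$, condition \eqref{range} holds and $R(t)\le CN^\mu$. Then \eqref{key} gives $\|X(t)\|\ge1/4$, while $\|X_0\|_s\le(CN)^s$.

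For $(b)$, take $X_0=\sum_{j\ge j_0}j^{-1}2^{-sj}\xi_j$. Suppose first that $R$ is bounded, as it is when $u$ is bounded in $U$. Given a large $t$, take the least $j$ with $c_02^j\ge k(t)+t+2$. Then \eqref{range} holds, and \eqref{key} gives $\|X(t)\|\ge j^{-1}2^{-sj}/4$. This proves \eqref{lb}.

Finally, let $u$ have a dwell time $\tau$. If $E$ is unbounded, there is nothing to prove. Otherwise, integrate \eqref{weak} over $[t_k,t_k+\tau]$ and take the supremum over unit vectors $\psi\in V$. This gives $\tau\|Bu_k\|\le C(1+\tau)\sup_t\sqrt{E(t)}$. So $R$ is bounded, and \eqref{lb} holds with $k(t)\le t/\tau$.
\end{proof}

\section{Illustration and conclusion}\label{S4}

The update of Theorem~\ref{T2} can be written without eigenfunctions. For a function $f$, let $f_M=(I+M^{-2}A)^{-1}f$ be its elliptic smoothing at scale $1/M$. With $w=z-\cL u$ and $M=M_{k+1}$, the update reads
$$
u_{k+1}=u_k+\frac MK\Big((w-w_M)(t_{k+1}^-)\big|_{\Gamma_1}-\frac{u_k}{1+M^2}\Big),\qquad w-w_M=-M^{-2}(\partial_t^2z)_M .
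$$
Apart from a leakage term, the increment is a negative multiple of a smoothed boundary acceleration. It is thus a discrete analogue of the differentiated damping law $\partial_tu=-\alpha\partial_t^2z$.

For the practical stability problem of \cite{BMTV}, data of unit norm \eqref{H2} are brought to the energy level $\varepsilon$ by $O(\varepsilon^{-1/2})$ updates. The transient is bounded independently of $\varepsilon$, and no further update is needed to stay at that level. Within the setting and restrictions of Theorem~\ref{T3}$(a)$, this number is optimal, so imposing a dwell time changes it by at most a constant factor.

Three questions remain open. We do not know whether a logarithmic loss is necessary in Theorem~\ref{T1}. For $s>1/2$, our bound valid at all times stays at $t^{-1}\log^6t$, whereas Theorem~\ref{T3} would allow $t^{-2s}$. Finally, Theorem~\ref{T3} rules out exponential stabilization by periodic sampling, but it does not decide whether the periodically sampled velocity feedback discussed in \cite{BMTV} converges at a slower rate.

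\section{Appendix}

The next lemma says that eigenfunctions have negligible traces in the elliptic region. Estimates of this kind are classical, see \cite{CHT} for finer ones. We prove the form that we use.

\begin{lemma}\label{trace}
Under the assumptions of Theorem~\ref{T3}, there is $\kappa>0$ with the following property. Let $Q_\lambda=\mathbf 1_{[0,\kappa\lambda^2]}(-\Delta_{\Gamma_1})$, where $\Delta_{\Gamma_1}$ is the Laplace--Beltrami operator. Then
$$
\max_{\omega_i\le\lambda}\|(I-Q_\lambda)(\varphi_i|_{\Gamma_1})\|_{H^{1/2}(\Gamma_1)}=O(\lambda^{-\infty}).
$$
\end{lemma}

\begin{proof}
Let $h=1/\lambda$, $\varphi=\varphi_i$ and $\|v\|_h^2=\|v\|_{L^2}^2+\|h\nabla v\|_{L^2}^2$, so that $\|\varphi\|_h^2\le2$. Use normal coordinates $(x,y)\in[0,x_1)\times\Gamma_1$ on a collar that does not meet $\Gamma_0$. There $\Delta=\partial_x^2+a(x,y)\partial_x+L_x$, where $L_x$ is a tangential operator of order two with smooth coefficients.

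For $m\ge0$, choose $\chi_m\in C_c^\infty([0,x_1))$ equal to $1$ near $0$. Choose $\psi_m\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,\kappa/2]$ and to $1$ on $[\kappa,\infty)$. Arrange that $\chi_{m+1}=1$ near $\operatorname{supp}\chi_m$ and $\psi_{m+1}=1$ near $\operatorname{supp}\psi_m$. Set $\Psi_m=\psi_m(-h^2\Delta_{\Gamma_1})$ and $v_m=\chi_m\Psi_m\varphi$.

The function $v_m$ is smooth and satisfies the homogeneous boundary conditions. The metric of the collar is equivalent to the product metric, so $\|h\nabla v_m\|_{L^2}^2\ge c\kappa\|v_m\|_{L^2}^2$. Fix $\kappa$ with $c\kappa\ge2$. As $h\omega_i\le1$,
$$
\tfrac13\|v_m\|_h^2\le\langle(-h^2\Delta-h^2\omega_i^2)v_m,v_m\rangle_{L^2}=\langle[-h^2\Delta,\chi_m\Psi_m]\varphi,v_m\rangle_{L^2}.
$$
We use the semiclassical functional calculus on the closed manifold $\Gamma_1$ \cite[Section 14.3]{Zwo}. For $f\in C_c^\infty(\mathbb R)$, the operator $f(-h^2\Delta_{\Gamma_1})$ is pseudodifferential of order $-\infty$, and it is microlocalized where the squared length of the covector lies in $\operatorname{supp}f$. Each $I-\Psi_m$ is of this form. It follows that
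$$
[-h^2\Delta,\chi_m\Psi_m]=h\,(R_1\,h\partial_x+R_0),
$$
where the tangential operators $R_0,R_1$ are uniformly bounded on $L^2$ and vanish for $x\notin\operatorname{supp}\chi_m$. Since $\psi_m$ and $1-\psi_{m+1}$ have disjoint supports, the operators $R_0(I-\Psi_{m+1})$ and $R_1(I-\Psi_{m+1})$ are $O(h^\infty)$ on $L^2$. Hence
$$
\|v_m\|_h\le C_mh\qquad\hbox{and}\qquad\|v_m\|_h\le C_mh\|v_{m+1}\|_h+O(h^\infty).
$$
Iterating gives $\|v_0\|_{H^1(\Omega)}=O(h^\infty)$. By the trace theorem, $\Psi_0(\varphi|_{\Gamma_1})=O(h^\infty)$ in $H^{1/2}(\Gamma_1)$. The lemma follows, because $I-Q_\lambda=(I-Q_\lambda)\Psi_0$ and $I-Q_\lambda$ is uniformly bounded on $H^{1/2}(\Gamma_1)$.
\end{proof}

\end{document}
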